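# Travelling cooperators avert collapse on a biased ring of colonies with fast asymmetric migration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the queenless-ant metapopulation model of Das Bairagya and Chakraborty, cooperation survives because defectors migrate more often than cooperators. We ask whether it can survive when the cooperators are the more frequent migrants. The model then has no positive fixed point. We prove that the metapopulation can nevertheless survive forever, from an open set of initial states, on a fixed finite ring with constant parameters and no hostility. We assume prisoner's dilemma payoffs with $T+S\ge1$, a nonzero directional bias shared by both types, sufficiently fast migration, and a ring size matched to the migration rate. Any positive ratio of the two migration rates other than one will do. The cooperators form a travelling band, whose limiting height and width we determine explicitly. For ratios $\mu^D/\mu^C\le T$, we find exactly which rates of hostile killing are compatible with survival on some such ring. Finally, we exhibit rings on which dear-enemy hostility permits survival, while nasty-neighbor hostility of the same average forces extinction from every positive state.

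**Keywords:** evolutionary games, tragedy of the commons, asymmetric migration, hostility, travelling waves.

## I. Introduction

A colony that lives on the labor of its workers is vulnerable to members that reproduce without working. The resulting tragedy of the commons (TOC) is called *collapsing* if the workforce disappears and *component* if it is only reduced [1]. The queenless ant *Pristomyrmex punctatus* is a well-known example. Its cheaters move between colonies more readily than its workers, and its colonies attack immigrants.

Das Bairagya and Chakraborty [2] modeled this system as a prisoner's dilemma (PD) in colonies linked by migration. Every surviving state they found is a fixed point at which defectors migrate faster, and they explained the benefit of hostility by its removal of the more mobile type. On a ring of colonies, they also found numerically that it is better to be harsher to neighbors (the nasty-neighbor effect) than to strangers (the dear-enemy effect). They attributed this to a higher average hostility.

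Mobile defectors also drive the patterns and coexistence in Refs. [3–5]. Movement is known to help cooperators when they expand into empty territory [6], and it can help when they respond to fitness or to defector density [7,8]. For blind migration in a closed habitat, the reduction principle says that the faster type is penalized at equilibrium [9,10], although externally imposed temporal variation can reverse this [11].

This raises a question about the model of Ref. [2]. **Can cooperators survive when they are both the less fit and the more migratory type, on a fixed network with nothing varied from outside?**

We show that they can, on a ring whose migrants prefer one direction, as they might in a prevailing wind. The preference may be arbitrarily weak and is the same for both types. At migration rate $\mu$, a group of cooperators spreads over about $\sqrt\mu$ colonies per generation, whereas the two types drift apart by a distance of order $\mu$. Whichever type is faster, the group therefore sheds the defectors born inside it.

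The tools have precedents. Differential flow is a known source of travelling patterns [12,13], and shear flow can promote microbial cooperation [14]. Fast relative drift produces mean-field coupling between counterpropagating waves [15]. Our spectral argument follows the idea, from Nishiura's shadow systems and the work of Nishiura and Fujii, that a well-mixed inhibitor stabilizes a transition layer [16,17]. Unlike the differential-flow instability, however, our band does not arise from a homogeneous coexistence state, because none exists when cooperators are faster. To our knowledge, survival in this regime has not been shown before.

## II. Game-theoretic model

Label the colonies by $i\in\mathbb Z_M$, with $M\ge3$. Let $C_i$ and $D_i$ be the numbers of cooperators and defectors in units of the carrying capacity. Put $N_i=C_i+D_i$ and $x_i=C_i/N_i$. An overbar denotes an average over colonies. The fitnesses of Ref. [2] are
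$$
f^C(x)=x+S(1-x),\qquad f^D(x)=Tx,\qquad T>1,\quad S<0 .
$$
We write $\sigma=1-S$. The survival results assume $T+S\ge1$, that is, $T\ge\sigma$. This includes the values $T=1.5$, $S=-0.01$ of Ref. [2] and the linear public goods game (Appendix B).

The two types emigrate at rates $\mu^C,\mu^D>0$. With probability $1-p$, an emigrant heads for an adjacent colony and is killed there with probability $h_n$. It chooses $i\pm1$ with probabilities $(1\pm\beta)/2$, where $0\le\beta\le1$. With probability $p$, it makes a long-range move and is killed with probability $h_d$. Thus
$$
\begin{aligned}
\dot C_i&=C_i[f^C(x_i)-N_i-\mu^C]+\mu^C(\mathsf PC)_i,\\
\dot D_i&=D_i[f^D(x_i)-N_i-\mu^D]+\mu^D(\mathsf PD)_i,
\end{aligned}\tag{1}
$$
where
$$
(\mathsf PC)_i=(1-p)(1-h_n)\Big[\tfrac{1+\beta}2C_{i-1}+\tfrac{1-\beta}2C_{i+1}\Big]+p(1-h_d)\bar C .
$$
This is the ring of Ref. [2] with two changes. We allow $\beta\neq0$, and we spread long-range migrants uniformly over all colonies instead of rewiring at random. The second change is immaterial when $p=0$, a case our survival theorem includes.

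The average hostility is $\bar h=ph_d+(1-p)h_n$. Define
$$
r=\frac{\mu^D}{\mu^C},\qquad \kappa=\bar h\mu^C,\qquad m_n=(1-p)(1-h_n)\mu^C,\qquad m_d=p(1-h_d)\mu^C .
$$
A cooperator is killed by hostility at rate $\kappa$, and completes short and long moves at rates $m_n$ and $m_d$. With $(\Delta C)_i=\frac{1+\beta}2C_{i-1}+\frac{1-\beta}2C_{i+1}-C_i$, Eq. (1) becomes
$$
\begin{aligned}
\dot C_i&=A(C_i,D_i)+m_n(\Delta C)_i+m_d(\bar C-C_i),\\
\dot D_i&=B(C_i,D_i)+rm_n(\Delta D)_i+rm_d(\bar D-D_i),
\end{aligned}\tag{2}
$$
where
$$
A(u,w)=u\Big[1-\kappa-\frac{\sigma w}{u+w}-u-w\Big],\qquad
B(u,w)=w\Big[\frac{Tu}{u+w}-u-w-r\kappa\Big].
$$
Extended by zero at the origin, $A$ and $B$ are Lipschitz on the invariant box $[0,T]^2$. The largest subpopulations satisfy, for almost every $t$,
$$
\dot C_{\max}\le C_{\max}(1-\kappa-C_{\max}),\qquad \dot D_{\max}\le TC_{\max}-D_{\max}^2 .\tag{3}
$$
Hence solutions are bounded, and the loss of cooperators entails total extinction.

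A state is *positive* if all $C_i,D_i>0$. A ring is *sustained* if $\inf_{t\ge0}\bar C(t)>0$ for a nonempty open set of positive initial states. We first record the obstacles to survival.

**Proposition 1.** (a) If $r=1$ or $\kappa\ge1$, every positive solution goes extinct. (b) If $r\le T$, there is no positive fixed point.

The case $r=1$ was observed for two colonies in Ref. [2]. The case $r<1$ is an instance of the reduction principle.

*Proof.* At a colony maximizing $C_i/D_i$,
$$
(\mathsf PC)_i/C_i\le(\mathsf PD)_i/D_i .\tag{4}
$$
If $r=1$, the maximal ratio therefore decays at rate at least $\min(f^D-f^C)>0$. If $\kappa\ge1$, Eq. (3) gives extinction. This proves (a).

At a positive fixed point, $N_i-f^C(x_i)=\mu^C[(\mathsf PC)_i/C_i-1]$, and likewise for $D$. For $1\le r\le T$, Eq. (4) then gives
$$
(r-1)N_i+(T-r)x_i+r|S|(1-x_i)\le0,
$$
which is impossible.

For $r<1$, choose $i$ to maximize $C_i/D_i^r$. Then $C_j/C_i\le(D_j/D_i)^r\le1-r+rD_j/D_i$ for all $j$. Sum against row $i$ of $\mathsf P$, whose total weight is at most one. This yields $N_i-f^C(x_i)\le N_i-f^D(x_i)$, again impossible. ∎

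For $r\le T$ and $\kappa<1$, the all-cooperator state $C_i=1-\kappa$ is no refuge either. Defectors invade it at rate $T-1+(1-r)\kappa>0$.

## III. Stability analysis of the band

Fix $\beta>0$ and $r\ne1$. Place the colonies on a circle of length $L$ by setting
$$
M=\Big\lceil L\sqrt{m_n/2}\,\Big\rceil,\qquad a=L/M,\qquad v=\beta m_na .\tag{5}
$$
As $m_n\to\infty$, the diffusivities of the two types tend to $1$ and $r$. Their drift velocities are $v$ and $rv$, and $v\to\infty$. Each type thus sweeps rapidly through the profile of the other.

Appendix A proves that, over bounded times and as $m_d\to0$, we have $C_i\approx u(ia-vt,t)$ and $D_i\approx w(ia-rvt,t)$, where
$$
\begin{aligned}
\partial_tu(\xi)&=u''(\xi)+\big\langle A(u(\xi),w(\cdot))\big\rangle,\\
\partial_tw(\zeta)&=rw''(\zeta)+\big\langle B(u(\cdot),w(\zeta))\big\rangle .
\end{aligned}\tag{6}
$$
Angular brackets denote averages over the circle. In this section we construct a stable steady state of Eq. (6).

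### A. Height and width

Let $0\le\kappa<1$ and define
$$
\Psi(x)=\frac6{x^3}\Big[x-\frac{x^2}2+(1-x)\ln(1-x)\Big]=\sum_{k\ge0}\frac{6x^k}{(k+2)(k+3)} .
$$
The coefficients decrease, so $(1-x)[1+\Psi(x)]$ decreases strictly from $2$ to $0$ on $[0,1]$. There is therefore a unique $x_*\in(0,1)$ with
$$
(1-x_*)[1+\Psi(x_*)]=\frac{1-\kappa}{\sigma}.\tag{7}
$$
Set
$$
N_*=f^C(x_*)-\kappa,\quad u_*=x_*N_*,\quad w_*=(1-x_*)N_*,\quad
\phi=\frac{w_*+r\kappa}{x_*(T-N_*)} .\tag{8}
$$

Put $N_-=\sigma(1-x_*)$. Equation (7) says that $N_*=N_-\Psi(x_*)$. Since $\Psi(x_*)>1$ and $N_*<1<\sigma$, we have $0<w_*<N_-<N_*$. Writing $N=u+w_*$,
$$
A(u,w_*)=-\,\frac{u\,(N-N_-)(N-N_*)}{N}.
$$
Thus $A(\cdot,w_*)$ is bistable, with three simple zeros. The outer ones are $0$ and $u_*$, and we denote the slopes there by $-k_0^2$ and $-k_1^2$, with $k_0,k_1>0$. Integration gives the equal-area condition
$$
\int_0^{u_*}A(u,w_*)\,du=\frac{x_*^3N_*^2}{6}\,[N_*-N_-\Psi(x_*)]=0 .
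$$
Consequently $Q''+A(Q,w_*)=0$ has an increasing front $Q$ from $0$ to $u_*$, which we normalize by $Q(0)=u_*/2$.

Subscripts $u$ and $w$ denote partial derivatives. With $x=u/(u+w)$, we have $A_w=-\sigma x^2-u$, so
$$
I:=\int_0^{u_*}A_w(u,w_*)\,du<0 .
$$

Finally, put
$$
B_0=B(0,w_*)=-w_*(w_*+r\kappa),\qquad B_1=B(u_*,w_*)=w_*(Tx_*-N_*-r\kappa).
$$
Then $(1-\phi)B_0+\phi B_1=0$. Since $x_*>f^C(x_*)=N_*+\kappa$, we have $B_1>0$ whenever $r\le T$ or $\kappa=0$. In these cases $0<\phi<1$.

**Proposition 2.** Suppose that $T+S\ge1$, that $0\le\kappa<1$, and that $r\le T$ or $\kappa=0$. For every sufficiently large $L$, Eq. (6) has a positive steady state $(U_L,w_L)$ with the following properties.

1. The component $w_L$ is constant, and $U_L$ is even and strictly increasing on $[0,L/2]$.
2. As $L\to\infty$, $w_L\to w_*$. Moreover, $U_L(sL/2)$ tends to $0$ for $0\le s<1-\phi$, and to $u_*$ for $1-\phi<s\le1$.
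3. The linearization has an algebraically simple eigenvalue $0$, due to translation. All other eigenvalues have negative real part.

The next two subsections prove this. Throughout, $\ell=L/2$, and $K$ denotes constants independent of $\ell$.

### B. Existence

For $w$ near $w_*$, let $u_+(w)$ be the largest zero of $A(\cdot,w)$, and let $V(u,w)=\int_0^uA(u',w)\,du'$. Take $(\alpha_0,\alpha_1)$ in a small closed disc about $(1-\phi,\phi)$, and put $e_j=\exp(-k_j\alpha_j\ell)$. Since $I\ne0$, the implicit function theorem solves
$$
V(e_0,w)=V(u_+(w)-e_1,w)
$$
for $w=w_*+o(1)$, continuously in $\alpha$.

Let $U$ solve $U''+A(U,w)=0$ with $U(0)=e_0$ and $U'(0)=0$. By conservation of $\frac12U'^2+V$, it rises to a turning point at $u_+(w)-e_1$. This takes a length $\ell'$ that is continuous in $\alpha$.

Fix a small $\rho>0$. While $U\le\rho$, we have $U''=[k_0^2+O(\rho)+o(1)]U$. Comparison with hyperbolic cosines shows that this stage has length $[\alpha_0+O(\rho)+o(1)]\ell$. Likewise, the stage $U\ge u_+-\rho$ has length $[\alpha_1+O(\rho)+o(1)]\ell$. Between them $U'$ is bounded below, so the middle stage has bounded length.

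Letting $\ell\to\infty$ and then $\rho\to0$, we obtain, uniformly on the disc,
$$
\Big(\frac{\ell'}\ell,\ \frac1\ell\int_0^{\ell'}B(U,w)\,d\xi\Big)\longrightarrow(\alpha_0+\alpha_1,\ \alpha_0B_0+\alpha_1B_1).
$$
The limit is an invertible linear map sending $(1-\phi,\phi)$ to $(1,0)$. By Brouwer's theorem, for large $\ell$ the left side equals $(1,0)$ at some $\alpha$, and this $\alpha$ tends to $(1-\phi,\phi)$. Even reflection of $U$ gives a steady state with properties 1 and 2.

We need two further consequences of the construction. If $U(\xi_\ell)=u_*/2$, then $U(\xi_\ell+\cdot)\to Q$ locally in $C^1$. Also, $U''(0)$ and $U''(\ell)$ are exponentially small in $\ell$.

### C. Spectrum

With derivatives evaluated at $(U,w_L)$, the eigenvalue problem is
$$
\lambda\psi=\psi''+A_u\psi+A_w\langle\chi\rangle,\qquad
\lambda\chi=r\chi''+\langle B_w\rangle\chi+\langle B_u\psi\rangle .\tag{9}
$$
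It splits into three invariant subspaces.

*First subspace: $\psi=0$ and $\langle\chi\rangle=0$.* We have $B_w=B/w-w-Tx(1-x)$ and $\langle B\rangle=0$. Hence $\langle B_w\rangle=-w_L-T\langle x(1-x)\rangle<0$, and all eigenvalues are negative.

*Second subspace: $\psi$ odd and $\chi=0$.* This is a self-adjoint Dirichlet problem on $[0,\ell]$, with positive eigenfunction $U'$ at $\lambda=0$. That eigenvalue is simple and all others are negative.

*Third subspace: $\psi$ even and $\chi$ constant.* This is a Neumann problem on $[0,\ell]$. Suppose that, along a sequence $\ell\to\infty$, it has eigenvalues with $\operatorname{Re}\lambda\ge0$. Normalize $\|\psi\|_\infty+|\chi|=1$. Multiplying Eq. (9) by the complex conjugates and averaging gives
$$
\lambda\big(\langle|\psi|^2\rangle+|\chi|^2\big)=-\langle|\psi'|^2\rangle+O\big(\langle|\psi|^2\rangle+|\chi|^2\big).
$$
So these eigenvalues are bounded, and we may assume $\lambda\to\lambda_\infty$. We reach a contradiction in three steps.

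**Step 1: separate the front from the plateaus.** Fix $0<\gamma<\min(k_0,k_1)$ and put $q=\max(-A_u,\gamma^2)$. Since $U$ is monotone and converges locally to $Q$, the function $q+A_u$ vanishes beyond a fixed distance from $\xi_\ell$.

Let $\mathcal R=(\lambda+q-\partial_\xi^2)^{-1}$, with Neumann conditions. The Feynman–Kac formula gives $|\mathcal Rf|\le(\gamma^2-\partial_\xi^2)^{-1}|f|$, and the latter operator has kernel at most $Ke^{-\gamma|\xi-\xi'|}$. Therefore
$$
\psi=\psi_1+\chi\psi_2,\qquad \psi_1=\mathcal R[(q+A_u)\psi],\qquad\psi_2=\mathcal RA_w,
$$
with
$$
|\psi_1|\le Ke^{-\gamma|\xi-\xi_\ell|},\qquad|\psi_2|\le K.\tag{10}
$$

For $s\in(0,1)$ with $s\neq1-\phi$, every local limit of $\psi_2(s\ell+\cdot)$ is the unique bounded solution of a constant-coefficient equation on the line. That solution is $0$ on the lower plateau, where $A_w=0$. It is $A_w^*/(\lambda_\infty+k_1^2)$ on the upper plateau, where the star means evaluation at $(u_*,w_*)$. By bounded convergence, the second equation of (9) becomes
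$$
\chi\,[H(\lambda_\infty)+o(1)]=\frac1\ell\int_0^\ell B_u\psi_1\,d\xi .\tag{11}
$$
Here, with $y=x_*(1-x_*)$,
$$
H(\lambda)=\lambda+w_*+\phi Ty-\frac{\phi B_u^*A_w^*}{\lambda+k_1^2}.
$$

**Step 2: the plateaus are stable.** Direct differentiation gives
$$
k_1^2=u_*-\sigma y,\qquad -B_u^*A_w^*=(Ty-u_*)(\sigma y+w_*).
$$
The monic quadratic $(\lambda+k_1^2)H(\lambda)$ has a positive linear coefficient. Its constant term is
$$
\begin{aligned}
&(w_*+\phi Ty)(u_*-\sigma y)+\phi(Ty-u_*)(\sigma y+w_*)\\
&\qquad=(1-\phi)w_*k_1^2+\phi\,(T+S-1)\,yN_*>0 .
\end{aligned}\tag{12}
$$
This is the only use of $T+S\ge1$. It follows that $H$ has no zero with $\operatorname{Re}\lambda\ge0$, and that $H(0)>0$. Equations (10) and (11) now give $\chi=O(1/\ell)$.

**Step 3: the front is stable.** We now have $\|\psi_1\|_\infty\to1$. By Eq. (10), a subsequence of $\psi(\xi_\ell+\cdot)$ converges locally to a nonzero, exponentially decaying solution of
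$$
\lambda_\infty\psi=\psi''+A_u(Q,w_*)\psi .
$$
This self-adjoint problem has the positive ground state $Q'$ at eigenvalue $0$. Hence $\lambda_\infty=0$, and the limit is $c_0Q'$ with $c_0\ne0$. Dominated convergence in Eq. (11) yields
$$
\ell\chi\to c_0(B_1-B_0)/H(0).
$$

Multiply the first equation of (9) by $U'$, integrate, and use $U'''+A_uU'=0$:
$$
\lambda\int_0^\ell\psi U'\,d\xi=-\big[\psi U''\big]_0^\ell+\chi\int_0^\ell A_wU'\,d\xi .
$$
The boundary term is exponentially small, and the last integral tends to $I$. The shifted $U'$ tends to $Q'$ in $L^1$, because both are nonnegative and the integrals converge. So the integral on the left tends to $c_0\int Q'^2$. Therefore
$$
\ell\lambda\longrightarrow\frac{(B_1-B_0)\,I}{H(0)\int_{\mathbb R}Q'^2}<0,
$$
contradicting $\operatorname{Re}\lambda\ge0$. This proves Proposition 2. ∎

## IV. Results

### A. Sustaining the band on a finite ring

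The stability just proved lets us pass from a finite-time approximation to a statement valid for all time.

**Theorem 1.** Let $T+S\ge1$, $0<\beta\le1$, $0\le\kappa<1$ and $r\ne1$. Suppose that $r\le T$ or $\kappa=0$. Fix $L$ large enough for Proposition 2.

For every $\varepsilon>0$ there are $\eta,m_0,m_1>0$ with the following property. If $m_n\ge m_1$, $0\le m_d\le m_0$, and $M,a,v$ are given by Eq. (5), then every solution with
$$
|C_i(0)-U_L(ia)|<\eta,\qquad|D_i(0)-w_L|<\eta\qquad\text{for all }i
$$
satisfies, for all $i$ and all $t\ge0$,
$$
|C_i(t)-U_L(ia-\theta(t))|\le\varepsilon,\qquad|D_i(t)-w_L|\le\varepsilon ,
$$
for some phase with $|\theta(t)-vt|\le\varepsilon t$. In particular, for small $\varepsilon$ the ring is sustained.

*Proof.* Work with continuous pairs on the circle, in the supremum norm. Let $\mathcal S_t$ be the semiflow of Eq. (6), and let $z_\theta=(U_L(\cdot-\theta),w_L)$. Constants may now depend on $L$.

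The linearization at $z_0$ has compact resolvent and generates an analytic semigroup, which is the derivative of $\mathcal S_t$ at $z_0$ [18]. By Proposition 2, this semigroup converges in norm to a projection $\Pi$ onto the span of $(U_L',0)$. Choose $\tau\ge1$ at which it is within $1/8$ of $\Pi$.

For a small perturbation $e$, the point $z_0+\Pi e$ differs from a translate of $z_0$ by $o(\|e\|)$. By translation invariance, every $z$ sufficiently close to $z_\theta$ therefore has a phase $\theta'$ with
$$
\|\mathcal S_\tau z-z_{\theta'}\|\le\tfrac14\|z-z_\theta\|,\qquad|\theta'-\theta|\le K\|z-z_\theta\| .\tag{13}
$$

Identify a state of the ring with its piecewise linear interpolant. By Lemma A1, solutions in the box are $K_1$-Lipschitz in space for $t\ge1$. We may take $K_1\ge\|U_L'\|_\infty$. Choose $\eta_1$ so small that the closed $\eta_1$-neighborhood of each $z_\theta$ takes values inside the open box and Eq. (13) applies there.

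Call a state *good at phase $\theta$* if it is $K_1$-Lipschitz and within $\eta_1$ of $z_\theta$. By the Arzelà–Ascoli theorem, all good states lie in one compact set, independent of $M$. Lemma A2 thus applies to them uniformly. Below, $o(1)$ refers to $m_n\to\infty$ and $m_d\to0$.

Start from a state good at phase $\theta$. By Lemma A2 and Eq. (13), at time $\tau$ it is within $\eta_1/4+o(1)$ of $z_{\theta'+v\tau}$. The different shift $rv\tau$ of the defectors has no effect, because $w_L$ is constant. Hence the state is good again. For $0\le t\le\tau$, it is within $K\eta_1+o(1)$ of $z_{\theta+vt}$.

Induction gives these estimates for all time, with a phase correction of at most $K\eta_1$ per step. Choose $\eta_1$ small compared with $\varepsilon$, and then $m_1$ large and $m_0$ small.

It remains to handle initial states without the Lipschitz bound. The sampled profile $z_0$ is good. The migration semigroups are contractions in the supremum norm, so a solution starting within $\eta$ of that sample stays within $e^{K\tau}\eta$ of its trajectory up to time $\tau$. If $e^{K\tau}\eta\le\eta_1/2$, this solution is good at time $\tau$, and the induction applies. ∎

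### B. Without hostility

Take $p=h_n=0$. Theorem 1 and Proposition 1 give the following.

**Corollary 1.** Let $T+S\ge1$ and $\beta>0$. There is a sustained ring with no hostility and migration ratio $r$ if and only if $r\ne1$.

Thus cooperators may migrate a hundred times faster than defectors, or only one percent faster. The required migration rates and ring size depend on that choice.

### C. With hostility

Taking $p=0$ and $h_n=\kappa/\mu^C$ settles the whole range of ratios covered by Proposition 1(b).

**Corollary 2.** Let $T+S\ge1$, $\beta>0$ and $0<r\le T$. There is a sustained ring with migration ratio $r$ and killing rate $\kappa=\bar h\mu^C$ if and only if
$$
r\ne1\quad\text{and}\quad\kappa<1 .
$$
None of these rings has a positive fixed point.

For $r<1$ and $\kappa>0$, the cooperators survive although, in every colony, they have the lower fitness and are killed at the higher rate.

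### D. Tragedy of the commons

The band prevents the collapsing TOC but leaves a component one. Choose $L$ large and then $\varepsilon$ small and $m_n$ large in Theorem 1. The mean workforce $\bar C(t)$ then stays, for all time, as close as we wish to
$$
W=\phi u_*=\frac{N_*(w_*+r\kappa)}{T-N_*}.\tag{14}
$$
Without hostility, this limit depends on neither $r$ nor $\beta$. Every asymmetry gives the same limiting workforce, while exact symmetry gives extinction.

Evaluating Eqs. (7), (8) and (14) at $T=1.5$ and $S=-0.01$ gives:

| $\kappa$ | $r$ | band height $u_*$ | defectors $w_*$ | workforce $W$ |
|---|---|---|---|---|
| $0$ | any $r\ne1$ | $0.360$ | $0.238$ | $0.158$ |
| $0.1$ | $0.5$ | $0.358$ | $0.191$ | $0.139$ |
| $0.1$ | $0.9$ | $0.358$ | $0.191$ | $0.162$ |

In the first row the band covers about $44\%$ of the ring. The last row shows that hostility can enlarge the workforce even when it kills cooperators at the higher per capita rate.

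## V. Nasty neighbors and dear enemies

The homogeneous fixed points of Eq. (2) depend on hostility only through $\bar h$. The band also depends on who is admitted, because surviving long-range migrants scatter cooperators around the ring. The next result needs neither fast migration nor $T+S\ge1$.

**Theorem 2.** Let $\kappa<1$ and $b_*=\sigma+1-\kappa+\sqrt{T(1-\kappa)}$. If
$$
1-\kappa<\frac{m_d}{m_d+b_*}\Big(1-\frac{r\kappa}T\Big),\tag{15}
$$
then every positive solution goes extinct, for all $M$, $\beta$ and $m_n$.

*Proof.* Put $b_i=\sigma(1-x_i)+N_i\ge0$ and $z_i=C_i/\bar C$. Equation (3) gives $\limsup_{t\to\infty} b_i\le b_*$. The migration terms in Eq. (2) conserve $\bar C$, so
$$
\frac{d}{dt}\ln\bar C=1-\kappa-\overline{zb},\qquad
\dot z_i=z_i(\overline{zb}-b_i)+m_n(\Delta z)_i+m_d(1-z_i).
$$
At a colony minimizing $z_i$, we have $\dot z_i\ge m_d-(m_d+b_i)z_i$. Hence
$$
\liminf_{t\to\infty}\min_iz_i\ge\frac{m_d}{m_d+b_*}.
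$$

For the defectors, $B(C_i,D_i)/D_i\ge T(1-b_i)-r\kappa$. By the inequality of arithmetic and geometric means, the averages of $D_{i\pm1}/D_i$ and $\bar D/D_i$ are at least one. Therefore
$$
\frac d{dt}\overline{\ln D}\ge T(1-\bar b)-r\kappa .
$$
Since $\overline{\ln D}$ is bounded above, $\liminf_{t\to\infty} t^{-1}\int_0^t\bar b\ge1-r\kappa/T$. Combining the two lower bounds,
$$
\limsup_{t\to\infty}\frac{\ln\bar C(t)}t\le1-\kappa-\frac{m_d}{m_d+b_*}\Big(1-\frac{r\kappa}T\Big)<0 .
$$
Equation (3) completes the proof. ∎

**Corollary 3.** Let $T+S\ge1$, $\beta>0$, $0<r<T$ and $r\ne1$. Fix $\kappa<1$ sufficiently close to $1$, and set $p=\kappa/\mu^C$. For every sufficiently large $\mu^C$, there is a ring size for which both of the following hold.

- With dear-enemy hostility $(h_n,h_d)=(0,1)$, the ring is sustained.
- With nasty-neighbor hostility $(h_n,h_d)=(p/(1-p),0)$, every positive solution goes extinct.

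Both patterns have average hostility $\bar h=p$.

*Proof.* The first pattern has $m_d=0$, so Theorem 1 applies. The second has $m_d=\kappa$. As $\kappa\to1$, the left side of Eq. (15) tends to $0$ and the right side tends to $(1-r/T)/(1+\sigma)>0$. ∎

For $T=1.5$ and $S=-0.01$, the value $\kappa=0.9$ works for every $r\le1.2$ with $r\neq1$, since the right side of Eq. (15) then exceeds $0.105$.

Average hostility therefore does not determine survival, and at equal averages the dear-enemy pattern can be the successful one. This does not contradict the simulations of Ref. [2], which compare unequal averages at slow migration.

## VI. Conclusion

On a biased ring with fast migration and $T+S\ge1$, survival does not require defectors to be the more mobile type. Any fixed inequality of the two rates can support a travelling band of cooperators, even where no positive fixed point exists. A study of fixed points alone would miss these surviving states, and with them the advantage of dear enemies in Corollary 3.

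The results have limits. We give no numerical bounds on the required migration rate or ring size, and we make no claim about *P. punctatus*, whose migration is slow. Theorem 1 traps an open set of solutions near a moving profile. It does not assert global attraction or exact periodicity. We leave open the survival of faster cooperators on an unbiased ring, and the case of payoffs for which the expression in Eq. (12) is not positive.

## Appendix A: From the ring to the averaged equations

Fix $L$, $\beta>0$, $r\ne1$ and $\kappa$, and use the scaling (5). We have
$$
(e^{tm_n\Delta}f)_i=\mathbb Ef_{i-Y_t},\qquad Y_t=Y_t^+-Y_t^-,
$$
where $Y_t^\pm$ are independent Poisson variables with means $(1\pm\beta)m_nt/2$.

**Lemma A1.** There is a constant $K_1$, independent of large $m_n$ and of $m_d\le1$, such that every solution of Eq. (2) in $[0,T]^2$ has a $K_1$-Lipschitz interpolant at all times $t\ge1$.

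*Proof.* If $X$ is Poisson with mean $n$, then
$$
\sum_k|\Pr(X=k)-\Pr(X=k-1)|=\mathbb E|1-X/n|\le n^{-1/2}.
$$
Conditioning on $Y^-_t$ shows that adjacent values of $e^{tm_n\Delta}f$ differ by at most $(2/(m_nt))^{1/2}\|f\|_\infty$. Since $m_na^2\to2$, its interpolant has slope at most $Kt^{-1/2}\|f\|_\infty$. The same holds with $rm_n$ in place of $m_n$. Now apply Duhamel's formula over the last unit of time. The reaction and long-range terms are bounded, and $t^{-1/2}$ is integrable at zero. ∎

**Lemma A2.** Let $\mathcal K$ be a compact set of continuous initial pairs with values in $[0,T]^2$. For data in $\mathcal K$, let $(u,w)$ solve Eq. (6), and let $(C,D)$ solve Eq. (2) with the same data sampled at the points $ia$. For each fixed $\tau$,
$$
\sup_{t\le\tau}\max_i\Big(|C_i(t)-u(ia-vt,t)|+|D_i(t)-w(ia-rvt,t)|\Big)\to0
$$
as $m_n\to\infty$ and $m_d\to0$, uniformly on $\mathcal K$.

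*Proof.* Equation (6) preserves the box and defines a continuous semiflow. By compactness, the functions $u$ and $w$ are equicontinuous in space and time on $[0,\tau]$.

Insert $\tilde C_i=u(ia-vt,t)$ and $\tilde D_i=w(ia-rvt,t)$ into the right side of Duhamel's formula for $C_i(t)$. With $\xi=ia-vt$ and $Z_t=aY_t-vt$, the result is
$$
\mathbb E\,u(\xi-Z_t,0)+\int_0^t\mathbb E\,A\Big(u(\xi-Z_{t-s},s),\,w\big(\xi-Z_{t-s}+(1-r)vs,\,s\big)\Big)ds+O(m_d).\tag{A1}
$$

For each real $k$, uniformly in $t\le\tau$,
$$
\ln\mathbb Ee^{\mathrm ikZ_t}=m_nt\,[\cos ka-1+\mathrm i\beta(\sin ka-ka)]\to-k^2t .
$$
Thus $Z_t$ converges in law to $\sqrt{2t}\,g$, with $g$ standard normal, also along convergent sequences of times. Convergence in law is uniform over bounded equicontinuous families of test functions. We may therefore replace each $Z$ in Eq. (A1) by its Gaussian limit, with a uniform error $o(1)$.

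The integrand is then $F(s,(1-r)vs)$, where $F(s,\vartheta)$ is bounded, equicontinuous in $s$, and $L$-periodic in $\vartheta$. Cut $[0,t]$ into intervals of length $L/(|1-r|v)\to0$ and one shorter remainder. Freezing the first argument on each interval replaces $F$ by its mean over $\vartheta$, again with a uniform error $o(1)$.

What remains is Duhamel's formula for $u(\xi,t)$ in Eq. (6). The same argument applies to the defectors, with Gaussian variance $2rt$ and the opposite relative drift. So $(\tilde C,\tilde D)$ satisfies the integral form of Eq. (2) up to $o(1)$. Since $A$ and $B$ are Lipschitz, Gronwall's inequality proves the claim. ∎

## Appendix B: Public goods game on the ring

For group size $G$, contribution $c$ and synergy factor $1<\alpha<G$, Ref. [2] obtains
$$
f^D=\frac{\alpha c(G-1)}G\,x,\qquad f^C=f^D-c\Big(1-\frac\alpha G\Big).
$$
Rescaling time, densities and migration rates by $c(\alpha-1)$ gives Eq. (1) with
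$$
T=\frac{\alpha(G-1)}{G(\alpha-1)},\qquad S=-\frac{G-\alpha}{G(\alpha-1)} .
$$
Here $T+S=1$, so all our results apply. For the values $\alpha=5$, $G=6$ of Ref. [2] and no hostility, $\phi\approx0.85$ and $W\approx0.31$.
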